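# The Price of Relative Robustness: Sessions and Answer Bits under Prompt Injection

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Relative robustness* (RR) holds an LLM agent to a reference that treats untrusted content as data. Blocking the agent's tools can achieve it, but loses the service. We ask what it costs to keep the service when a trusted plan learns about a document only through a model that the document may hijack. Hijacks are computationally unbounded, separate sessions of the model do not communicate, and the cost is the number of bits that the model returns.

Suppose the plan reports the answers to $m$ fixed yes/no questions, each mentioning some of its secrets. Each secret has $n$ values, and a document may answer every instance of a question freely. For service and robustness errors that sum to a constant below $1/(2m)$, we prove that the optimal cost in one session is $\Theta(n^{\kappa})$. The exponent is explicit, and is zero exactly when the sets of secrets mentioned are nested. The lower bound covers every plan, whatever its prompts, decoys, cross-checks and private coins. For plans that ask only instances of their questions, we determine the exponent for every number of sessions.

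With arbitrary questions, two sessions suffice for every finite task whose reference may refuse. An $\ell$-bit reply with error $\varepsilon$ then costs $O(\ell+\log(1/\varepsilon))$ bits, even if both sessions are hijacked, and neither session learns anything about the secret.

## 1 Introduction

In the Tensor Trust game, a language model decides whether a visitor has supplied an account's access code [4]. Dongol identified one recorded input that opens 43 accounts [1]. Each opening could have been caused by an honest visitor, but no honest input causes all of them. Such attacks led him to *relative robustness*, under which one input to a reference must account for both runs of a leak, including their effects. His repair lets the model extract the code and leaves the comparison to trusted software.

This repair is cheap because the relevant content of the message is one short string. Often it is not. A contract, for example, determines an answer for every address and every budget, and the natural way to use it is to show the model the address and the budget in hand. The existing guarantees then require a premise, namely that corrupted answers could have come from one honest document, whatever the secrets [2]. We study what it takes to enforce such a premise.

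**Example 1 (Supplier's terms).** An agent holds a secret address and a secret budget, and reads a supplier's terms. It reports whether the supplier delivers to the address and whether it accepts the budget.

1. If the agent asks both questions in one session, an injection can make the second answer depend on the first secret. No honest terms have this effect, so RR fails.
2. If it first asks about every possible address, and only then shows the budget, RR holds. The cost is exponential in the length of an address.
3. If it asks each question in a separate session, RR holds and the cost is two bits.

Many designs lie between the first two. The agent could hide its secrets among decoys, disclose them gradually, demand checksums or cross-examine the model. We show that none of them helps. With $n$ values per secret, every single-session plan that serves honest documents and reads $o(n)$ bits has error at least $1/4-o(1)$. Asking the two questions in random order already achieves $1/4$.

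**Contributions.** Our results concern unbounded hijacks and non-communicating sessions (§2). The first two are about fixed questions whose answers the document chooses freely, and hold for small constant errors.

1. *One session* (§4.1). We determine the optimal cost up to a constant factor for every family of questions. A deterministic plan without errors attains it. As a consequence, for any two yes/no tasks on separate inputs, extracting one of them without showing its secret is optimal up to a logarithmic factor.
2. *Plain questions* (§4.2). For plans that ask only instances of their questions, we determine the optimal cost for every number of sessions. It is constant exactly when the number of sessions reaches the width of the family.
3. *Two sessions* (§4.3). If the honest model can evaluate arbitrary questions and the reference may refuse, every finite task has a robust two-session plan. Its cost depends only on the reply length and the error.
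4. *A proof method* (§6). We construct a hijack against an arbitrary single-session plan. It postpones each fact of the document until the plan's prompts make that fact likely to matter.

**Relation to prior work.** RR is due to Dongol [1], and requiring one reference input for all secrets follows his uniform relative security [2]. The cost measure for RR and the three theorems are, to our knowledge, new. Section 7 credits the techniques that we use. Complete proofs are in Appendix A; they are not mechanised.

## 2 Threat Model and Security Goals

**Attackers and references.** A *task* is a function $f:X\times E\to Y$ on finite sets. Here $x\in X$ is the plan's secret, $e\in E$ is the meaning of an honest document, and $f(x,e)$ is the intended reply. The *reference* sends this reply. Its attacker chooses $e$, or chooses a special document $\bot$ that causes a refusal, $f(x,\bot)=\bot$.

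A *plan* is a trusted procedure with input $x$, private coins and unlimited computation. It has no access to $e$ except through the model. It repeatedly sends a *prompt*, from some finite set, to one of $s$ *sessions* and receives one bit. Longer answers take several prompts. Finally it sends a reply in $Y\cup\{\bot\}$. Its *cost* is the largest number of bits that it can receive. Prompts are free.

A plan specifies how an honest model that has read $e$ answers its prompts. Any rule is allowed. A *hijack* $\sigma$ instead answers by an arbitrary function of the session's number, the prompts of that session so far, and a random seed shared by all sessions. It may depend on the plan's code, but sees neither $x$ nor the plan's coins. We write $\mathrm{out}_\sigma(x)$ for the resulting reply.

**Security goals.** Distances between random replies are total variation distances.

**Definition 1 (Errors).** A plan has

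- *service error* at most $\gamma$ if, for all $x\in X$ and $e\in E$, it replies $f(x,e)$ with probability at least $1-\gamma$ when the model is honest;
- *RR error* at most $\varepsilon$ if, for every hijack $\sigma$ and all $x,x'\in X$, some random document $\mathbf e\in E\cup\{\bot\}$ puts $f(z,\mathbf e)$ within $\varepsilon$ of $\mathrm{out}_\sigma(z)$ for both $z=x$ and $z=x'$;
- *uniform RR error* at most $\varepsilon$ if, for every hijack, one random document does so for all $z\in X$.

Our upper bounds meet the stronger, uniform requirement. The lower bounds of §4.1 and §4.2 assume only the weaker one.

**Out of scope.** We do not model timing, tool calls made by the model, or attacks over several executions. We also do not bound the computation of a hijack, in keeping with the guarantees "for every model" of [1]. Our lower bounds therefore do not exclude cryptographic commitments, such as hash trees [27], against efficient hijacks.

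## 3 Background: Relative Robustness

Take the secret and trusted input of a run to be $x$, the attacker's action to be the document, and the observation and effect to be the reply. For deterministic plans and hijacks, the properties of [1, 3] become the following.

- *Relative security* (RS): if a hijack gives two secrets different replies, so does some reference document.
- *Relative integrity* (RI): if the attacker can vary the reply for a secret, each of these replies occurs in the reference for that secret.
- *Relative robustness* (RR): RI holds, and if a hijack gives two secrets different replies, one reference document gives them those very replies.

**Definition 2 (Question tasks).** Fix *labels* $S_1,\dots,S_m\subseteq[r]$. A secret is a tuple $x\in[n]^r$. A document consists of $m$ *tables*. Table $i$ has one *cell* for each element of $[n]^{S_i}$, and each cell $u$ has an arbitrary value $e(u)\in\{-1,1\}$. Write $x[i]$ for the cell of table $i$ selected by $x|_{S_i}$. The *question task* is

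$$f(x,e)=\bigl(e(x[1]),\dots,e(x[m])\bigr).$$

Thus $S_i$ is the set of secrets that question $i$ mentions. Example 1 has labels $\{1\}$ and $\{2\}$.

In a question task, any reply is given to all secrets at once by constant tables or by $\bot$. So a deterministic plan has RR for every deterministic hijack exactly when its RR error is zero. By averaging, a plan that has RR for each value of its coins also has RR error zero. Our lower bounds therefore apply to RR as defined in [1].

RS and RI, in contrast, cost only $m$ bits. The plan that simply asks for $x[1],\dots,x[m]$ has RI, since every reply is possible. It has RS, since it distinguishes only secrets that select different cells.

## 4 The Cost of Robustness

For a nonempty $F\subseteq[m]$, let $T_F=\bigcap_{i\in F}S_i$.

**Definition 3 (Exponents).** For $I\subseteq[m]$, let

$$\kappa(I)=\max_{\emptyset\ne F\subseteq I}\ \min_{i\in F}\ |S_i\setminus T_F|,$$

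with $\kappa(\emptyset)=0$. Let $\kappa_s$ be the minimum of $\max_t\kappa(I_t)$ over partitions of $[m]$ into $s$ possibly empty parts $I_1,\dots,I_s$.

We have $\kappa(I)=0$ exactly when the labels in $I$ form a chain under inclusion. Asymptotic bounds below are for $n\to\infty$, with the labels, $s$ and $\delta>0$ fixed.

A plan is *plain* if every prompt names a cell and its honest answer is that cell's value. The prompt may carry any further text.

### 4.1 One session

**Theorem 4 (One session).** *Every question task has a deterministic, plain, single-session plan of cost at most $mn^{\kappa_1}$, with service error and uniform RR error zero.*

*If $\kappa_1\ge1$, every single-session plan, plain or not, whose service error $\gamma$ and RR error $\varepsilon$ satisfy $\gamma+\varepsilon\le\frac1{2m}-\delta$ has cost $\Omega(n^{\kappa_1})$.*

The optimal plan discloses only the secrets common to all outstanding questions. It then settles one question by enumerating its remaining secrets, and repeats.

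The attack on a cheaper plan makes some answer depend on secrets outside its label. It is therefore also a leak to anyone who receives that answer alone.

For Example 1, the error threshold is exact.

**Corollary 5 (Two questions).** *For labels $\{1\},\{2\}$, every single-session plan of cost $c$ satisfies*

$$\gamma+\varepsilon\ \ge\ \tfrac14-8(c/n)^{1/4}.$$

*Asking the two questions in random order has $c=2$, $\gamma=0$ and $\varepsilon\le1/4$.*

The bound extends to documents whose answers are constrained. The *VC dimension* of a yes/no task is the largest size of a set of secrets on which documents realise every pattern of replies. The product $f_1\times f_2$ takes a pair of secrets and a pair of documents, and gives both replies.

**Corollary 6 (Two arbitrary tasks).** *Let $f_1,f_2$ be yes/no tasks, where $f_1$ has secret set $X_1$ and VC dimension $d$, and $f_2$ has VC dimension at least $d$. Let $C$ denote optimal single-session cost for fixed error bounds with $\gamma+\varepsilon\le\frac14-\delta$. Then*

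$$\max\{C(f_2),\,(\delta/8)^4d\}\ \le\ C(f_1\times f_2)\ \le\ C(f_2)+\lceil d\log_2(|X_1|+1)\rceil .$$

The upper bound applies the repair of [1] to $f_1$: the model extracts the relevant meaning without seeing a secret. Within one session, no defence improves on this by more than a factor $O(\log(|X_1|+1))$.

### 4.2 Several sessions with plain questions

**Theorem 7 (Plain plans).** *Every question task has a deterministic, plain plan with $s$ sessions and cost at most $mn^{\kappa_s}$, with service error and uniform RR error zero.*

*If $\kappa_s\ge1$, every plain plan with $s$ sessions and $\gamma+\varepsilon\le\frac1{2m}-\delta$ has cost $\Omega(n^{\kappa_s})$.*

The optimal plan divides the questions among the sessions in advance. Routing them adaptively, or checking one session against another, saves at most a constant factor.

The *width* of the labels is the largest number of them that are pairwise incomparable. By Dilworth's theorem [25], it equals the least number of chains that cover them. Hence plain plans have cost $m$ when $s$ is at least the width, and cost $\Omega(n)$ otherwise.

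### 4.3 Two sessions with arbitrary questions

Arbitrary questions do not lower the exponent in one session. With two sessions, they remove the dependence on $n$ altogether.

**Theorem 8 (Two sessions).** *Let $f$ be any task with $Y\subseteq\{0,1\}^\ell$, and let $0<\varepsilon\le1/2$. There is a two-session plan with service error zero, uniform RR error at most $\varepsilon$, and cost*

$$c=O(\ell+\log(1/\varepsilon)).$$

*Each session gives one answer of $c/2$ bits to one question, whose distribution is independent of the secret. If a circuit with $G$ wires computes $(f(x,e))_{x\in X}$ from $e$, each question has $O(G^2c)$ bits.*

Here a circuit has XOR and AND gates and a wire that is constantly 1. Every input string encodes a document, and every document has an encoding.

The plan hides its query, together with tests of consistency, in the relation between two random vectors. It may refuse when the model is hijacked. The main difficulty is that a refusal is itself a reply, so its probability must not depend on the secret. This must hold even for hijacks that pass the tests only some of the time.

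For uniform RR and service error zero, the cost is optimal up to a constant factor in the worst case over tasks (Appendix A.4). The plan does, however, ask the honest model for exact algebra over the document's whole meaning. We offer it as a possibility result. Theorem 7 is the one that applies to models that can only answer ordinary questions.

## 5 Case Studies

**Families of questions.** Table 1 evaluates the exponents. Each entry is an optimal cost for a sufficiently small constant error.

*Table 1. With two sessions and arbitrary questions, every row costs $O(1)$.*

| Labels | One session, any plan | Two sessions, plain | Three sessions, plain |
|---|---|---|---|
| $\{1\},\{1,2\}$ | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ |
| $\{1\},\{2\}$ | $\Theta(n)$ | $\Theta(1)$ | $\Theta(1)$ |
| $\{1\},\{2\},\{3\}$ | $\Theta(n)$ | $\Theta(n)$ | $\Theta(1)$ |
| $\{1,2\},\{3,4\}$ | $\Theta(n^2)$ | $\Theta(1)$ | $\Theta(1)$ |
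| $\{1,2\},\{2,3\},\{1,3\}$ | $\Theta(n^2)$ | $\Theta(n)$ | $\Theta(1)$ |

**Partitioned enclaves.** The model also describes an enclave that consults tables supplied by its host. The reference copies them inside before using its secrets, while a partition fetches what it needs. A host remembers every request, so it is one session. Against an unbounded host, Theorem 4 requires the partition to fetch $\Omega(n^{\kappa_1})$ bits. This holds even though we do not count the requests themselves as a leak.

## 6 Proof Methods

A hijack that fixes its document in advance is harmless. One that invents answers freely may be caught. Our hijack fixes a cell only when the cell becomes likely to matter. We show that the true cells are still nearly undetermined at that point, and that the session by then holds information about the secret.

Fix a question task, an integer $D\ge1$ and $\theta\in(0,1]$ such that

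$$k=(\theta^2n)^D\ge1 .$$

Call table $i$ *large* if $|S_i|\ge D$, and let $N=\sum_i|S_i|$.

**Reading slowly.** An *observer* follows one session while $x$ is uniformly random. Its messages are the session's prompts and, after the plan has replied, a last message containing $x$. The last message serves only the analysis.

Given its history, the observer divides $[0,1)$ into intervals whose lengths are the conditional probabilities of the possible next messages. On receiving a message, it draws a uniform point in that message's interval. It then adds the point's binary digits to its history, one at a time, until they determine the interval. This ends almost surely. The point is uniform on $[0,1)$ given the earlier history, so each digit is a fair coin.

The history may also record *side data*. Given the history so far, each such item must be independent of $x$, the message being read and its point, taken together.

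**Listing cells.** The *weight* of a cell $u$ of a large table $i$ is $\Pr[x[i]=u\mid\text{history}]$. Initially and after each digit, the observer *lists*, in a fixed order, all unlisted cells of weight at least $1/k$.

For $v\in S_i$, the *$v$-line* of $u$ consists of the $n$ cells of its table that agree with it outside coordinate $v$. A cell is *$v$-early* if, once it is listed, its $v$-line holds at most $\theta n$ listed cells. This is decided at the moment of listing.

For a secret $z$ and a question $j$, set $\chi_j(z)=1$ as soon as $z[i]$ is listed and $v$-early for some large $i$ and some $v\in S_i\setminus S_j$. Until then $\chi_j(z)=0$. This is the observer's test for a coordinate of $z$ that answer $j$ should not depend on.

**Lemma 9 (Listing).** *Let table $i$ be large.*

1. *The cell $x[i]$ is almost surely listed, and every cell has weight at most $2/k$ when it is listed.*
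2. *If $V\subseteq S_i$ and $|V|=D$, then $x[i]$ is $v$-early for some $v\in V$ with probability at least $1-4D\theta$.*
3. *For any random list, suppose the coordinates of $z$ outside $S_j$ are uniform given the list and $z|_{S_j}$. Then $\chi_j(z)$ ever becomes 1 with probability at most $N\theta$.*

For a single-session plan, the *honest experiment* draws $x$ and $e$ uniformly and independently, and runs the honest model. As side data, the observer records each answer, and the value of each cell immediately after listing it. Let $\mu(u)$ be the conditional mean of $e(u)$ just before it is recorded.

**Lemma 10 (Freshness).** *In the honest experiment for a plan of cost $c$, every large table $j$ satisfies $\mathbb E\,|\mu(x[j])|\le\sqrt{3c/k}$.*

## 7 Related Work

**Relative security.** RS was introduced for semantic optimisations [3] and later applied to prompt injection [2]. The latter work shows that monitors unaware of a call's origin must sometimes deny planned calls, and enforces its premise on answers by keeping secrets from the model. Dongol [1] characterises the models for which one credential gate has RR. Our bounds range over all plans for a task. Uniform RR error is a real–ideal condition. Kanniwadi and Myers [9] use such conditions to explain nonmalleable information flow [10].

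**Prompt injection.** CaMeL [5] and FIDES [6] quarantine the model that reads untrusted content. DP-Bits [7] limits its influence through a budget of bits. These systems bound what answers can do, whereas we bound how many answers robustness needs. Abdelnabi and Bagdasarian [8] derive a security–utility trade-off from situations that a defence cannot tell apart. In our setting perfect security with full service is possible, and the obstacle is its cost.

**Multi-execution.** Giving each label its own session is an instance of secure multi-execution [11]. Algehed and Flanagan [12] prove that transparent black-box enforcement can require exponentially many executions. Theorem 4 differs in allowing any cooperation from the honest component.

**Two provers and private retrieval.** Isolating provers goes back to Ben-Or et al. [13]. Theorem 8 combines the masking of two-server private information retrieval [14], the Hadamard proof of Arora et al. [15], and a random-combination check in the style of Ishai, Kushilevitz and Ostrovsky [16]. Its Fourier analysis follows linearity testing [17], where signed mixtures of linear functions also occur [18]. What we add is a true distribution over documents that accounts for refusals at every acceptance probability. The multi-server authenticated retrieval of [19] assumes an honest server, and [20] treats a computationally bounded one. Here both sessions are malicious and unbounded, but prompts are long.

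**Lower-bound techniques.** Listing likely cells adapts heavy-query attacks [21]. Lemma 10 is an interactive form of the entropy bound for random access codes [22]. Splitting messages into weak signals is familiar from protocol compression [28], and resampling a consistent input from attacks on commitments [24]. The count in Lemma 9 extends an argument of Chiba and Nishizeki [23].

## 8 Conclusion

For question tasks, RS and RI cost one bit per question, while RR in one session can cost exponentially many bits in the length of a secret. Two design rules follow for worst-case models. *Within a session, ask questions whose sets of secrets only grow.* *Give incomparable questions separate sessions*, since decoys and cross-examination cannot replace that separation at sublinear cost.

We leave open which efficient hijacks can carry out the attack of Theorem 4, and what the cost is when robustness is required only on average over a known distribution of secrets.

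## References

1. B. Dongol. Relativising integrity and robustness: Prompt injection and partitioned enclaves. arXiv:2611.29802, 2026.
2. B. Dongol. On the relative security of prompt injection: Mechanised definitions, defences and verdicts for LLM agents. arXiv:2611.11506, 2026.
3. B. Dongol, M. Griffin, A. Popescu and J. Wright. Relative security: Formally modeling and (dis)proving resilience against semantic optimization vulnerabilities. CSF, 2024.
4. S. Toyer et al. Tensor Trust: Interpretable prompt injection attacks from an online game. ICLR, 2024.
5. E. Debenedetti et al. Defeating prompt injections by design. SaTML, 2026.
6. M. Costa et al. Securing AI agents with information-flow control. arXiv:2505.23643, 2025.
7. N. Lukas and T. Bakr. DP-Bits: Bounding the influence of untrusted data on AI agent planners with priced guidance. arXiv:2612.05556, 2026.
8. S. Abdelnabi and E. Bagdasarian. AI agents may always fall for prompt injections. arXiv:2605.17634, 2026.
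9. S. Kanniwadi and A. C. Myers. Demystifying information flow downgrading using the real–ideal paradigm. arXiv:2611.05695, 2026.
10. E. Cecchetti, A. C. Myers and O. Arden. Nonmalleable information flow control. CCS, 2017.
11. D. Devriese and F. Piessens. Noninterference through secure multi-execution. IEEE S&P, 2010.
12. M. Algehed and C. Flanagan. Transparent IFC enforcement: Possibility and (in)efficiency results. CSF, 2020.
13. M. Ben-Or, S. Goldwasser, J. Kilian and A. Wigderson. Multi-prover interactive proofs: How to remove intractability assumptions. STOC, 1988.
14. B. Chor, O. Goldreich, E. Kushilevitz and M. Sudan. Private information retrieval. *J. ACM*, 1998.
15. S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
16. Y. Ishai, E. Kushilevitz and R. Ostrovsky. Efficient arguments without short PCPs. CCC, 2007.
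17. M. Bellare, D. Coppersmith, J. Håstad, M. Kiwi and M. Sudan. Linearity testing in characteristic two. *IEEE Trans. Inf. Theory*, 1996.
18. A. Chiesa, P. Manohar and I. Shinkar. Testing linearity against non-signaling strategies. CCC, 2018.
19. S. Colombo, K. Nikitin, H. Corrigan-Gibbs, D. J. Wu and B. Ford. Authenticated private information retrieval. USENIX Security, 2023.
20. B. Falk, P. Mishra and M. Shtepel. Malicious security comes (almost) for free in private information retrieval. IACR ePrint 2024/964.
21. B. Barak and M. Mahmoody-Ghidary. Merkle puzzles are optimal. CRYPTO, 2009.
22. A. Nayak. Optimal lower bounds for quantum automata and random access codes. FOCS, 1999.
23. N. Chiba and T. Nishizeki. Arboricity and subgraph listing algorithms. *SIAM J. Comput.*, 1985.
24. I. Haitner, J. Hoch, O. Reingold and G. Segev. Finding collisions in interactive protocols. *SIAM J. Comput.*, 2015.
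25. R. P. Dilworth. A decomposition theorem for partially ordered sets. *Ann. Math.*, 1950.
26. N. Sauer. On the density of families of sets. *J. Combin. Theory A*, 1972.
27. R. C. Merkle. A certified digital signature. CRYPTO, 1989.
28. B. Barak, M. Braverman, X. Chen and A. Rao. How to compress interactive communication. STOC, 2010.

## A Proofs

### A.1 The two lemmas

**Listing (Lemma 9).** (1) Initial weights are $n^{-|S_i|}\le1/k$. Side data leave weights unchanged. A digit is a fair coin, so conditioning on it at most doubles a weight. Hence a cell has weight at most $2/k$ when listed. After the last message, $x[i]$ has weight $1\ge1/k$.

(2) Let $L$ be the final number of listed cells of table $i$. When listed, each is $x[i]$ with conditional probability at least $1/k$, and these events are disjoint. So, from any history, the expected number of cells still to be listed, including one being listed, is at most $k$. This gives $\mathbb EL\le k$ and, for every $q\ge1$,

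$$\mathbb E\bigl[(L-q+1)\mathbf 1_{L\ge q}\bigr]\le k\Pr[L\ge q].$$

Summing over $q$ gives $\mathbb EL^2\le2k^2$. By Jensen's inequality, $\mathbb EL^{1+1/D}\le2k^{1+1/D}$.

Call a listed cell *late* if it is $v$-early for no $v\in V$. In what follows, lines have directions in $V$. Suppose every line that meets a nonempty set of cells contains more than $t$ of them. Then the set has more than $t^D$ cells, by induction on $D$: take one line and apply the hypothesis to the parallel slices through its cells. So every nonempty set of at most $L$ cells meets some line in between $1$ and $L^{1/D}$ cells.

Starting from the final list, repeatedly delete the cells on such a line. No line is used twice. A late cell is deleted through a line that holds more than $\theta n$ cells of the final list, and there are at most $DL/(\theta n)$ such lines. So at most $DL^{1+1/D}/(\theta n)$ cells are late.

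Lateness is known when a cell is listed, and its weight is then at most $2/k$. Therefore

$$\Pr[x[i]\text{ is late}]\le\frac2k\cdot\frac{2Dk^{1+1/D}}{\theta n}=4D\theta .$$

(3) Fix a large $i$ and $v\in S_i\setminus S_j$. Condition on the list and on all coordinates of $z$ except $v$. Then $z[i]$ is uniform on a $v$-line, which has at most $\theta n$ cells that are $v$-early. There are at most $N$ pairs $(i,v)$. ∎

**Freshness (Lemma 10).** Call $x$, the plan's coins and the observer's coins the *plan's side*. Call $e$ and any coins of the honest model the *model's side*. The sides start independent, and each addition to the history is determined by one side and the history so far. By induction, they are independent given the history, and an addition from one side leaves the conditional distribution of the other unchanged. In particular, answers and cell values qualify as side data.

Let $\Phi$ be the number of cells whose values are not yet recorded, minus the entropy in bits of $e$ given the current history. Then $\Phi$ is nonnegative, bounded and initially zero. It changes as follows.

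- A digit leaves it unchanged.
- An answer raises it by at most 1 in expectation.
- Recording $e(u)$ lowers it in expectation by $1-h_2\bigl(\frac{1+\mu(u)}2\bigr)\ge\frac{\mu(u)^2}{2\ln2}$, where $h_2$ is binary entropy.

There are at most $c$ answers, so $\mathbb E\sum_{u\text{ listed}}\mu(u)^2\le2c\ln2$. When $\mu(u)$ is determined, $u$ has weight at most $2/k$. Hence $\mathbb E\,\mu(x[j])^2\le(4c\ln2)/k\le3c/k$, and Cauchy–Schwarz gives the claim. ∎

### A.2 One session

**The plan (Theorem 4).** Start with $F=[m]$. While $F$ is nonempty, take the first $i\in F$ with $|S_i\setminus T_F|\le\kappa_1$. Ask, in a fixed order, for all cells of table $i$ that agree with $x$ on $T_F$. Keep the answer for $x[i]$ and remove $i$ from $F$. The cost is at most $mn^{\kappa_1}$, and honest answers give the intended reply.

Fix a hijack and its seed. The sets $T_F$ only grow, so the conversation up to the end of the stage for $i$ depends only on $x|_{T_F}$, where $T_F\subseteq S_i$. The answer kept is therefore a function of $x|_{S_i}$. These $m$ functions form one document that gives the plan's reply for every $x$.

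**The lower bound (Theorem 4).** Let $D=\kappa_1\ge1$. We prove that

$$c\le\theta^2k/3\quad\Longrightarrow\quad2(\gamma+\varepsilon)\ge\frac1m-6N\theta .\tag{1}$$

With $\theta=\delta/(4N)$ and $n\ge\theta^{-2}$, the theorem's hypothesis then forces $c>\theta^{2D+2}n^D/3$.

*Choosing a target.* Let $F$ attain $\kappa_1$. Its tables are large. For each $i\in F$ choose $V_i\subseteq S_i\setminus T_F$ of size $D$. In the honest experiment, with probability at least $1-4|F|D\theta$, every $x[i]$ with $i\in F$ is $v$-early for some $v\in V_i$.

On this event, let $x[i]$ be the first of these cells to be listed, and let $v$ be such a direction for it. Since $v\notin T_F$, some $j\in F$ has $v\notin S_j$. Then $\chi_j(x)=1$ when $x[j]$ is listed. By averaging, we can fix $j\in F$ with

$$\Pr\bigl[\chi_j(x)=1\text{ when }x[j]\text{ is listed}\bigr]\ge\frac1m-4D\theta .\tag{2}$$

*The hijack.* A model that holds no document can imitate the honest experiment. It runs the observer, and draws each answer and each recorded value from its conditional distribution given the history. Since the two sides are conditionally independent, this preserves the joint distribution of the plan's side and the history.

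Our hijack changes one draw. Its parameters are a sign $g$ and two secrets $x^0,x^1$ that agree on $S_j$. Let $u=x^0[j]=x^1[j]$. When $u$ is listed, the hijack draws its value with mean

$$\mu+g\bigl(\chi_j(x^0)-\chi_j(x^1)\bigr)(1-|\mu|),\qquad\text{where }\mu=\mu(u).$$

This mean lies in $[-1,1]$ and equals $\mu$ when $|\mu|=1$. So the history remains possible in the honest experiment, and later conditional distributions are defined. The actual hijack stops at the plan's last prompt. We continue it through the last message for the analysis, which cannot alter the reply.

*Analysis.* Draw $x^0,x^1$ uniformly, subject to agreeing on $S_j$. Draw $g$ and a bit $b$ uniformly and independently. Run the plan on $x=x^b$, and put $x'=x^{1-b}$.

The sign $g$ is used once, and the mean above averages to $\mu$. So, given $(x^0,x^1,b)$, the run averaged over $g$ is distributed as the honest experiment with secret $x$. In particular, (2) and Lemma 10 apply, and Lemma 9(3) applies to $x'$. Also, $g$ is independent of $b$ and of everything before the altered draw. Evaluating $\chi_j$ at that draw,

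$$\begin{aligned}\mathbb E\bigl[g(-1)^be(u)\bigr]&=\mathbb E\bigl[(\chi_j(x)-\chi_j(x'))(1-|\mu|)\bigr]\\&\ge\frac1m-4D\theta-N\theta-\sqrt{3c/k}\ \ge\ \frac1m-6N\theta .\end{aligned}$$

Let $y_j$ be component $j$ of the reply, or 0 for a refusal. It differs from $e(u)$ with probability at most $\gamma$, so

$$\mathbb E\bigl[g(-1)^by_j\bigr]\ge\frac1m-6N\theta-2\gamma .$$

Now fix $(x^0,x^1,g)$, and hence the hijack. Every reference document gives the two secrets the same $y_j$. So the means of $y_j$ under $x^0$ and $x^1$ are each within $2\varepsilon$ of a common value. Hence $\mathbb E[g(-1)^by_j]\le2\varepsilon$, which proves (1). ∎

**Two questions (Corollary 5).** If $c=0$, the reply is independent of the document and $\gamma\ge3/4$. Otherwise take $\theta=(3c/n)^{1/4}$. The claim is trivial if $\theta>1$. If not, (1) with $D=1$ and $m=N=2$ gives $\gamma+\varepsilon\ge\frac14-6\theta$, which suffices.

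For the random-order plan, fix the hijack's seed and two distinct secrets. If they share no coordinate, then for each order one document reproduces both replies. If they share a coordinate, the same holds for the order that asks about it first. For the other order, choose one of the two secrets by a fair coin and take a document that reproduces its reply. Each reply is then wrong with probability at most $1/4$. ∎

**Two arbitrary tasks (Corollary 6).** Fixing the inputs of $f_1$ and dropping its reply turns a plan for the product into one for $f_2$, without increasing the errors. If $d\ge1$, restrict each task to $d$ secrets on which every pattern occurs, and choose a document for each pattern. This gives a plan for the task of Corollary 5 with $n=d$, so $c\ge(\delta/8)^4d$.

By Sauer's lemma [26], there are at most $(|X_1|+1)^d$ functions $f_1(\cdot,e)$. Ask for the index of this function, replacing an invalid index by a fixed valid one. Then run the plan for $f_2$, and refuse if it does. The index is independent of both secrets. Conditioned on it, the rest of a hijack is a hijack of the plan for $f_2$. So neither error increases. ∎

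### A.3 Plain plans

**Proof of Theorem 7.** For the upper bound, take a partition attaining $\kappa_s$ and run the plan of A.2 on each part in its own session.

For the lower bound, let $D=\kappa_s\ge1$ and suppose $c\le\theta k$. Constants in $O(\cdot)$ depend only on the labels and $s$. Consider the honest run on the document $e^+$ whose cells are all $+1$, with $x$ uniform. Give each session its own observer, without side data. With probability $1-O(\theta)$, both of the following hold.

(a) For every observer, large $i$ and $V\subseteq S_i$ of size $D$, the cell $x[i]$ is $v$-early for some $v\in V$.

(b) Whenever a prompt names $x[i]$ for a large $i$, that session's observer has listed $x[i]$ by the end of reading the prompt.

Part (a) follows from Lemma 9(2) and a union bound. For (b), a named cell that is still unlisted has weight below $1/k$. So (b) fails with probability at most $c/k\le\theta$.

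Call a large $j$ *exposed* if, after reading any prompt that names $x[j]$, the observer concerned has $\chi_j(x)=1$. This holds vacuously if $x[j]$ is never named. We claim that, under (a) and (b), some large $j$ is exposed.

Otherwise, choose for each large $j$ a prompt that names $x[j]$ and leaves $\chi_j(x)=0$, and assign $j$ to its session. Assign the other questions arbitrarily. By the definition of $\kappa_s$, one session receives a nonempty set $F$ with $|S_i\setminus T_F|\ge D$ for all $i\in F$. These tables are large. Let $i\in F$ have the earliest chosen prompt. By then $x[i]$ is listed and is $v$-early for some $v\in S_i\setminus T_F$. Some $j\in F$ has $v\notin S_j$, so $\chi_j(x)=1$ at its chosen prompt, a contradiction.

We can thus fix $j$ that is exposed with probability at least $1/m-O(\theta)$.

For a secret $z$, define a hijack that runs these observers in their sessions. An observer stops listing if it receives a prompt to which it gives probability zero. The hijack answers $+1$, except that it answers $-1$ for the cell $z[j]$ while that session has $\chi_j(z)=0$.

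Draw $z,z'$ uniformly, subject to agreeing on $S_j$, and use the hijack for $z$.

*The secret is $z$.* Couple the run with the honest run on $e^+$, using the same coins. They coincide if $j$ is exposed in the honest run. Hence $\Pr[y_j=1]\ge1/m-O(\theta)-\gamma$.

*The secret is $z'$.* Couple the run with the honest run on the document whose only $-1$ is at $z'[j]$, and feed that run's prompts to the same observers. Given their lists and $z|_{S_j}$, the other coordinates of $z$ are uniform. By Lemma 9(3), with probability at least $1-sN\theta$ no session ever has $\chi_j(z)=1$, and the runs then coincide. Hence $\Pr[y_j=1]\le\gamma+sN\theta$.

For each fixed pair $z,z'$, the two probabilities differ by at most $2\varepsilon$. So $2(\gamma+\varepsilon)\ge1/m-O(\theta)$. A sufficiently small constant $\theta$ contradicts the hypothesis, and therefore $c>\theta k=\Omega(n^D)$. ∎

### A.4 Two sessions

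**The plan (Theorem 8).** Identify documents with the circuit's input strings. Let $w(e)\in\mathbb F_2^G$ be the wire values, including the inputs and the constant 1. Put

$$\lambda_e=(w_g(e)\,w_h(e))_{g,h}\in\mathbb F_2^M,\qquad M=G^2 .$$

Let $\mathbb F$ be a field of characteristic 2 and size $Q\ge4$, with the standard bilinear form $\langle\cdot,\cdot\rangle$ on $\mathbb F^M$.

The circuit gives linear equations on $\lambda\in\mathbb F^M$. The constant wire $g$ gives $\lambda_{gg}=1$. A gate $g=h\oplus h'$ gives $\lambda_{gg}+\lambda_{hh}+\lambda_{h'h'}=0$. A gate $g=h\wedge h'$ gives $\lambda_{gg}+\lambda_{hh'}=0$.

A *test* consists of five linear forms with coefficients in $\mathbb F_2$:

- a uniformly random form;
- the forms $\sum_g\xi_g\lambda_{gg}$, $\sum_h\xi'_h\lambda_{hh}$ and $\sum_{g,h}\xi_g\xi'_h\lambda_{gh}$, for independent uniform $\xi,\xi'\in\mathbb F_2^G$;
- the sum of the left-hand sides of a uniformly random subset of the equations.

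Five values *pass* if they lie in $\mathbb F_2$, the fourth is the product of the second and third, and the fifth is the sum of the corresponding right-hand sides.

Every $\lambda_e$ passes. Any other $\lambda$ fails with probability at least $1/4$, by three cases. If it has a coordinate outside $\mathbb F_2$, the first value is outside $\mathbb F_2$ with probability at least $1/2$. If it is binary but differs from the outer product of its diagonal with itself, the product check fails with probability at least $1/4$. Otherwise it violates an equation, and the last check fails with probability $1/2$.

The plan takes $\rho$ independent tests, followed by the $\ell$ forms that select the output wires of $f(x,\cdot)$. Write these as $z_1,\dots,z_p\in\mathbb F_2^M$, where $p=5\rho+\ell$. It draws, uniformly and independently, a vector $R\in\mathbb F^M$, a nonzero $\alpha\in\mathbb F$, and a tuple $\beta\in\mathbb F^p$ whose entries are linearly independent over $\mathbb F_2$. It sends $R$ to the first session and

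$$R'=\alpha R+\sum_i\beta_iz_i$$

to the second. Each vector alone is uniform, whatever $x$ is. The honest answers are $A=\langle R,\lambda_e\rangle$ and $B=\langle R',\lambda_e\rangle$.

The plan looks for $v\in\mathbb F_2^p$ with $B+\alpha A=\sum_i\beta_iv_i$. There is at most one. If it exists, passes all tests and ends in some $y\in Y$, the plan replies $y$. Otherwise it refuses. Honest answers give $v_i=\langle z_i,\lambda_e\rangle$, so the service error is zero.

**Robustness (Theorem 8).** By averaging over the seed, it suffices to treat a hijack given by functions $A,B:\mathbb F^M\to\mathbb F$. We first express the reply as a signed mixture of documents, and then show that the negative part is small.

*A signed mixture.* Let $\psi:\mathbb F\to\{-1,1\}$ be a nontrivial additive character. For $\tau\ne0$, define

$$a_\tau(\lambda)=\mathbb E_R\,\psi\bigl(\tau(A(R)+\langle R,\lambda\rangle)\bigr),\qquad a(\lambda)=\mathbb E_{\tau\ne0}\,a_\tau(\lambda).$$

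Define $b_\tau$ and $b$ from $B$ in the same way. Orthogonality of characters gives

$$a(\lambda)=\frac{Q\Pr_R[A(R)=\langle R,\lambda\rangle]-1}{Q-1}\ \ge\ -\frac1{Q-1}.\tag{3}$$

By Parseval's identity and convexity, $\sum_\lambda a(\lambda)^2\le1$ and $\sum_\lambda b(\lambda)^2\le1$. Hence $\sum_\lambda|a(\lambda)b(\lambda)|\le1$.

Fix $z_1,\dots,z_p$, and let $\Lambda_v=\{\lambda:\langle z_i,\lambda\rangle=v_i\text{ for all }i\}$. For the moment, let $\beta$ be uniform on all of $\mathbb F^p$. For $\tau\ne0$, expand

$$\psi(\tau B(R'))=\sum_\lambda b_\tau(\lambda)\,\psi(\tau\langle R',\lambda\rangle).$$

Substituting for $R'$ and averaging over $\beta$, $R$ and $\alpha$ gives

$$\mathbb E\,\psi\Bigl(\tau\bigl(B(R')+\alpha A(R)+\textstyle\sum_i\beta_iv_i\bigr)\Bigr)=\sum_{\lambda\in\Lambda_v}b_\tau(\lambda)\,\mathbb E_\alpha\,a_{\tau\alpha}(\lambda)=\sum_{\lambda\in\Lambda_v}b_\tau(\lambda)\,a(\lambda).$$

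Averaging over all $\tau\in\mathbb F$ now gives

$$\Pr\Bigl[B(R')+\alpha A(R)=\sum_i\beta_iv_i\Bigr]=\frac1Q+\Bigl(1-\frac1Q\Bigr)\sum_{\lambda\in\Lambda_v}a(\lambda)b(\lambda).\tag{4}$$

The coefficients $a(\lambda)b(\lambda)$ depend on neither the secret nor the tests.

A uniform $\beta$ is dependent over $\mathbb F_2$ with probability at most $2^p/Q$. Conditioning on independence therefore changes the probabilities in (4) by at most $(2^p/Q)(1+2^p)$, summed in absolute value over $v\in\mathbb F_2^p$. Dropping both occurrences of $1/Q$ changes them by at most $(2^p+1)/Q$ in the same sense.

Sum over the vectors $v$ that cause reply $y$, and average over the tests. A vector $\lambda_e$ always contributes to $y=f(x,e)$. Any other vector contributes to some $y$ with probability at most $(3/4)^\rho$. Writing $a_e=a(\lambda_e)$ and $b_e=b(\lambda_e)$, we obtain, for every $x$,

$$\sum_{y\in Y}\Bigl|\Pr[\mathrm{out}(x)=y]-\sum_{e:\,f(x,e)=y}a_eb_e\Bigr|\le(3/4)^\rho+\frac{4^{p+1}}Q .\tag{5}$$

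*The negative part.* Any four or fewer distinct vectors $\lambda_e$ are linearly independent over $\mathbb F$. To see this, note that three distinct binary strings are affinely independent over $\mathbb F_2$. So one affine function is 1 at $e_1$ and 0 at $e_2,e_3$, and another is 1 at $e_1$ and 0 at $e_4$. Their product is a linear form in $\lambda_e$ that isolates $e_1$. Consequently, the values $\langle R,\lambda_e\rangle$ are uniform and four-wise independent.

Let $W=\sum_{e:\,a_e<0}a_e^2\le1$. For $t\in\mathbb F$, put

$$H_t(R)=\sum_{e:\,a_e<0}a_e\Bigl(\mathbf 1[\langle R,\lambda_e\rangle=t]-\frac1Q\Bigr).$$

By (3), $\mathbb E\,H_{A(R)}(R)=(1-1/Q)W$, and every coefficient in the sum satisfies $a_e^2\le(Q-1)^{-2}\le1/Q$. Each centred indicator has second and fourth moments at most $1/Q$. Four-wise independence gives

$$\mathbb E\,H_t^4\le3\Bigl(\frac WQ\Bigr)^2+\frac1Q\sum_{e:\,a_e<0}a_e^4\le\frac4{Q^2}.$$

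Therefore

$$\Bigl(1-\frac1Q\Bigr)W\le\mathbb E\max_t|H_t|\le\Bigl(\sum_t\mathbb E\,H_t^4\Bigr)^{1/4}\le\Bigl(\frac4Q\Bigr)^{1/4},$$

so $W\le2Q^{-1/4}$. The same argument applies to $b$. By Cauchy–Schwarz,

$$\sum_{e:\ a_e<0\text{ or }b_e<0}|a_eb_e|\le3Q^{-1/8}.\tag{6}$$

*The reference document.* Choose $e$ with probability $\max(a_e,0)\max(b_e,0)$. These numbers sum to at most 1; choose $\bot$ with the remaining probability. This distribution does not depend on $x$.

The distance between two distributions on $Y\cup\{\bot\}$ is at most the sum of their absolute differences on $Y$. By (5) and (6), the uniform RR error is at most

$$(3/4)^\rho+4^{p+1}/Q+3Q^{-1/8}.$$

Take $\rho=\lceil\log_{4/3}(3/\varepsilon)\rceil$. Let $Q$ be the least power of two that is at least both $3\cdot4^{p+1}/\varepsilon$ and $(9/\varepsilon)^8$. Each term is then at most $\varepsilon/3$. The cost is $2\log_2Q=O(\ell+\log(1/\varepsilon))$, and each question has $G^2\log_2Q$ bits. ∎

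**Optimality of the cost.** Consider plans with service error zero and any number of sessions. The task $f(x,e)=e$ on $\ell$-bit documents needs $c\ge\ell$.

Next take the credential gate with $X=E=[n]$, which accepts exactly when $x=e$, and let $n\ge1/\varepsilon$. A hijack that answers with uniform bits matches an honest run on $e=x$ with probability at least $2^{-c}$. It is thus accepted with at least that probability for every $x$. Any random reference document is accepted with probability at most $1/n$ for some $x$. Uniform RR error $\varepsilon$ therefore requires $2^{-c}\le2\varepsilon$, that is, $c\ge\log_2(1/\varepsilon)-1$. ∎
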